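\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Pstr}{\mathbb{P}^{\star}}
\newcommand{\Pcrc}{\mathbb{P}^{\circ}}
\newcommand{\Ecrc}{\mathbb{E}^{\circ}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\df}{\mathrm{d}}
\newcommand{\Df}{\mathrm{D}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of Absolute Continuity for\\ Infinite-Dimensional Diffusion Bridges\\ with Bounded Nonlinearity}
\author{Claude}
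\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ solve a semilinear stochastic partial differential equation with additive noise and a bounded Lipschitz nonlinearity, and let $LX_T$ be a finite-dimensional linear observation of its final state. Pieper-Sethmacher, van der Meulen and van der Vaart proved that the law of $X$ given $LX_T=y$ has an explicit density with respect to the law of a guided process. They assume that the observation covariance of the linear equation at time $t$ is of order $t$ in every direction, and that the ratio of the observation densities of the nonlinear and linear equations tends to one uniformly. We give a short proof of their theorem. A single application of the maximal inequality for nonnegative martingales produces an integrable majorant for the likelihood ratios, and dominated convergence finishes the argument. The same estimate recovers their rate of convergence for the guided process and shows that the density has moments of all orders. It also shows that the assumption on the ratio can be dropped if the continuous version of the observation density is used.
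\end{abstract}

\noindent\textbf{Keywords:} Doob's $h$-transform; Guided process; Infinite-dimensional diffusion bridge; Maximal inequality; Semilinear SPDE

\section{Introduction}

We are concerned with the semilinear \emph{stochastic partial differential equation (SPDE)}
\begin{equation}
\label{eq:spde}
\df X_t=[AX_t+F(t,X_t)]\,\df t+Q^{1/2}\,\df W_t,\qquad X_0=x_0,
\end{equation}
on a Hilbert space $H$, where $A$ generates a strongly continuous semigroup, $F$ is bounded and Lipschitz, and $W$ is a cylindrical Wiener process. Fix $T>0$, a bounded linear map $L:H\to\R^k$ and a point $y\in\R^k$. Conditioning $X$ on $LX_T=y$ gives an \emph{infinite-dimensional diffusion bridge}. Its law $\Pstr$ is a Doob $h$-transform, in which $h(t,x)$ is the density at $y$ of $LX_T$ given $X_t=x$.

One can rarely compute $h$, but its counterpart $g$ for $F\equiv0$ is an explicit Gaussian density. Adding $Q\Df_x\log g$ to the drift of \eqref{eq:spde} gives the \emph{guided process}, whose law $\Pcrc$ can be simulated. In finite dimensions this approach was developed in \cite{Clark,DH,SMZ,BMS}, and for SPDEs the two measures were introduced in \cite{PMVa}. They are equivalent on $[0,t]$ for every $t<T$ by construction. The main theorem of Pieper-Sethmacher, van der Meulen and van der Vaart \cite[Theorem 3.4]{PMV} extends this to $[0,T]$, although the guiding term is singular at $T$. It assumes a nondegeneracy bound on the observation covariance and a uniform comparison of $h$ with $g$ (Assumptions \ref{ass:cov} and \ref{ass:ratio} below).

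The proof in \cite{PMV} has two stages. The first finds the rate at which the guided process approaches the observation, by means of It\^o's formula for a Lyapunov function, exponential martingale bounds on a sequence of intervals, the Borel--Cantelli lemma and a nonlinear Gronwall inequality. The second shows that no mass is lost at time $T$. It localises by stopping times, takes a double limit under each measure, controls the stopped paths as in \cite[Lemma 6.4]{BMS}, and ends with Scheff\'e's lemma. Localisation followed by Scheff\'e's lemma is also the method of \cite{DH,Marchand,SMZ,BMS} and of the general criterion \cite[Theorem 3.3]{CMS}.

A different route was recently taken by van der Meulen \cite[Section 6]{Meulen}, for finite-dimensional diffusions conditioned on a terminal direction. For almost every direction, he obtains the guided process from the bridge of the linear equation by a Girsanov transformation. In our notation this uses $F=Q^{1/2}\tilde F$ with $\tilde F$ bounded, which is not a hypothesis of \cite[Theorem 3.4]{PMV}.

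\subsection{Contribution}

We prove \cite[Theorem 3.4]{PMV}, under its original hypotheses, by dominated convergence. The majorant comes from the reciprocal of the density that defines $\Pcrc$. This reciprocal is a nonnegative $\Pcrc$-martingale, so the supremum $\xi$ of its logarithm has an exponential tail. Since $g$ is Gaussian, that logarithm is \emph{quadratic} in the normalised distance to the observation. The logarithm of the importance weight is at most \emph{linear} in the same distance. Hence the log-weight is at most of order $1+\sqrt{\xi}$, uniformly in time, and has all exponential moments.

The whole proof consists of Lemma \ref{lem:key} and Section \ref{sec:proof_ac}. It starts from the definitions of the two measures and uses no stochastic calculus, stopping times, Borel--Cantelli argument, Gronwall inequality or Scheff\'e lemma. The rate of \cite[Theorem 3.2]{PMV} is not needed, and comes out as a by-product. In a separate section we use the same lemma to remove Assumption \ref{ass:ratio} when $h$ is defined from the continuous version of the density. This is useful because that assumption fails even for Brownian motion with constant nonzero drift.

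Some ingredients are inherited. The squared normalised distance is, up to a factor, the Lyapunov function of \cite{BMS,PMV}. Our identity \eqref{eq:identity} corresponds to the integrated form of \cite[Lemma 6.1]{PMV}, and the exponential martingale used there is our reciprocal density. A maximal inequality is also used in \cite[Proposition 3.5]{CMS}, to show that a Lyapunov function stays bounded almost surely. We add two observations: the identity can be read off from the definition of $\Pcrc$, and the tail bound in the maximal inequality is strong enough to dominate the weights. The latter makes the second stage unnecessary.

\subsection{Outline}

Section \ref{sec:prelim} defines the two measures and Section \ref{sec:main} states the results. Section \ref{sec:proof_rate} contains the key lemma and the rate. The main theorem is proved in Section \ref{sec:proof_ac} and its extension in Section \ref{sec:proof_ext}. For completeness, Appendix \ref{app} constructs the guided process.

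\subsection{Frequently used notation}

The space $H$ is real and separable. We write $|\cdot|$ for the norms of $H$ and $\R^k$, $\|\cdot\|$ for operator norms, and $\Delta_t=T-t$. A subscript $t$ on a measure means restriction to $\calF_t$, and $\Ecrc$ is expectation under $\Pcrc$. The relation $a\lesssim a'$ means $a\le Ca'$ for a constant $C$ that may depend on $A,F,Q,L,T$, but not on $t$, $x_0$, $y$ or the sample point.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Mild solutions}

We work on a filtered probability space $(\Omega,\calF,(\calF_t),\Pb)$, in the setting of \cite{PMV}.

\begin{assumption}
\label{ass:basic}
\leavevmode
\begin{itemize}
\item[(i)] $A$ generates a strongly continuous semigroup $(S_t)_{t\ge0}$ on $H$.
\item[(ii)] The noise $W$ is a cylindrical Wiener process.
\item[(iii)] $Q$ is bounded, symmetric and positive, and $Q_t=\int_0^tS_uQS_u^*\,\df u$ has finite trace for each $t$.
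\item[(iv)] $F$ is measurable, with $|F(t,x)|\le C_F$ and $|F(t,x)-F(t,x')|\le C_F|x-x'|$ for $t\in[0,T]$ and $x,x'\in H$.
\end{itemize}
\end{assumption}

The mild solution of \eqref{eq:spde} is the unique solution of
\begin{equation}
\label{eq:mild}
X_t=Z_t+\int_0^tS_{t-s}F(s,X_s)\,\df s,\qquad Z_t=S_tx_0+\int_0^tS_{t-s}Q^{1/2}\,\df W_s.
\end{equation}
It is a Markov process and depends continuously on its initial value; see \cite[Chapters 7 and 9]{DZ}. As in \cite{PMV}, $X$ is taken to have continuous paths. Put
\[
L_t=LS_t,\qquad R_t=LQ_tL^*=\int_0^tL_uQL_u^*\,\df u,\qquad \ell=\sup_{t\le T}\|L_t\|<\infty .
\]
In particular,
\begin{equation}
\label{eq:Rupper}
\|R_t\|\le \ell^2\|Q\|\,t,\qquad t\le T.
\end{equation}

\subsection{The diffusion bridge and the guided process}

Suppose that $R_t$ is invertible for $t>0$. Let $\rho_X(t,x;T,\cdot)$ be a density of $LX_T$ given $X_t=x$, and let $\rho_Z(t,x;T,\cdot)$ be the corresponding Gaussian density for $Z$. For $t<T$ define $h(t,x)=\rho_X(t,x;T,y)$ and
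\begin{align}
g(t,x)&=\rho_Z(t,x;T,y)=\frac{\exp\bigl(-\frac12|R_{\Delta_t}^{-1/2}(y-L_{\Delta_t}x)|^2\bigr)}{\sqrt{(2\pi)^k\det R_{\Delta_t}}},\label{eq:g}\\
G(t,x)&=\Df_x\log g(t,x)=L_{\Delta_t}^*R_{\Delta_t}^{-1}(y-L_{\Delta_t}x),\label{eq:G}\\
\Psi_t&=\exp\Bigl(\int_0^t\langle F(s,X_s),G(s,X_s)\rangle\,\df s\Bigr).\label{eq:Psi}
\end{align}
The \emph{diffusion bridge} and the \emph{guided process} are the process $X$ under the probability measures $\Pstr$ and $\Pcrc$ on $\calF_T$ defined by
\begin{equation}
\label{eq:measures}
\df\Pstr_t=\frac{h(t,X_t)}{h(0,x_0)}\,\df\Pb_t,\qquad
\df\Pcrc_t=\frac{g(t,X_t)}{g(0,x_0)\,\Psi_t}\,\df\Pb_t,\qquad t<T.
\end{equation}
So that \eqref{eq:measures} determines the measures, $\calF_T$ is understood to be generated by $\bigcup_{t<T}\calF_t$. This holds for the natural filtration of $C([0,T];H)$, where $\calF_T$ is the Borel $\sigma$-algebra.

The name of $\Pstr$ is explained by the Markov property and Fubini's theorem, which give
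\[
\E[\one_B\,\varphi(LX_T)]=\int_{\R^k}\varphi(y)\,\E[\one_B\,\rho_X(t,X_t;T,y)]\,\df y
\]
for $B\in\calF_t$ and bounded measurable $\varphi$. Under $\Pcrc$, the process $X$ is a mild solution of
\begin{equation}
\label{eq:guided}
\df X_t=[AX_t+F(t,X_t)+QG(t,X_t)]\,\df t+Q^{1/2}\,\df W^\circ_t,\qquad t<T,
\end{equation}
for a cylindrical Wiener process $W^\circ$.

The definitions \eqref{eq:measures} are those of \cite{PMV}, and the proof of the main theorem uses no other property of the two measures. Their existence need not be imported either: $\Pcrc$ is constructed in Appendix \ref{app}, and Theorem \ref{thm:ext} provides $\rho_X$ and $\Pstr$.

\section{Main results}
\label{sec:main}

Assumptions \ref{ass:cov} and \ref{ass:ratio} and Theorems \ref{thm:rate} and \ref{thm:ac} are numbered as their counterparts in \cite{PMV}.

\subsection{The guided process near the conditioning time}

\begin{assumption}
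\label{ass:cov}
There is a constant $\bar c$ such that $R_t$ is invertible and $\|R_t^{-1}\|\le\bar c/t$ for all $t\in(0,T]$.
\end{assumption}

\begin{theorem}
\label{thm:rate}
If Assumptions \ref{ass:basic} and \ref{ass:cov} hold, then
\[
\limsup_{t\uparrow T}\frac{|y-L_{T-t}X_t|}{\sqrt{(T-t)\log(1/(T-t))}}\le\ell\sqrt{k\|Q\|}\qquad\Pcrc\text{-a.s.}
\]
\end{theorem}

\subsection{Absolute continuity}

\begin{assumption}
\label{ass:ratio}
For all $t<T$ and $x\in H$,
\[
\lambda_1(T-t)\le\frac{h(t,x)}{g(t,x)}\le\lambda_2(T-t),
\]
where $\lambda_1$ and $\lambda_2$ are positive continuous functions that tend to $1$ at $0$.
\end{assumption}

\begin{theorem}
\label{thm:ac}
Let Assumptions \ref{ass:basic}, \ref{ass:cov} and \ref{ass:ratio} hold. Then the integral in \eqref{eq:Psi} converges absolutely for $t=T$, $\Pcrc$-almost surely, and $\Pstr$ and $\Pcrc$ are equivalent on $\calF_T$, with
\begin{equation}
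\label{eq:RN}
\frac{\df\Pstr}{\df\Pcrc}=\Phi_T:=\frac{g(0,x_0)}{h(0,x_0)}\,\Psi_T .
\end{equation}
Moreover, $\Ecrc[\Phi_T^{\,p}]<\infty$ for every $p\in\R$.
\end{theorem}

\subsection{Remarks on assumptions}

In \cite{PMV}, Assumption \ref{ass:cov} also contains a lower bound of order $1/t$ for $\|R_t^{-1}\|$. We omit it because it follows from \eqref{eq:Rupper}. Assumption \ref{ass:ratio} is restrictive, owing to its uniformity in $x$.

\begin{example}
Take $H=\R$, $A=0$, $Q=L=1$ and $F\equiv\beta\ne0$. Both densities are Gaussian, and
\[
\frac{h(t,x)}{g(t,x)}=\exp\bigl(\beta(y-x)-\tfrac12\beta^2(T-t)\bigr)
\]
is unbounded in $x$. Thus boundedness of $Q^{-1/2}F$ does not imply Assumption \ref{ass:ratio}, contrary to \cite[Lemma 3.6]{PMV}. (The proof of that lemma drops the conditioning on $LZ_T$ from a functional of a Brownian motion that need not be independent of $LZ_T$.) This does not affect \cite[Theorem 3.4]{PMV}, where the comparison is a hypothesis.
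\end{example}

The comparison can be dispensed with once the natural version of $\rho_X$ is chosen.

\begin{theorem}
\label{thm:ext}
Let Assumptions \ref{ass:basic} and \ref{ass:cov} hold. For each $s<T$, the law of $LX_T$ given $X_s=x$ has a positive density $\rho_X(s,x;T,y)$ that is continuous in $(x,y)$. For this version and every $y\in\R^k$, the measure $\Pstr$ in \eqref{eq:measures} exists and all conclusions of Theorem \ref{thm:ac} hold.
\end{theorem}

\section{Proof of Theorem \ref{thm:rate}}
\label{sec:proof_rate}

All three theorems rest on the following lemma. For $t<T$ put
\[
U_t=|R_{\Delta_t}^{-1/2}(y-L_{\Delta_t}X_t)|,\qquad
K_t=\sup_{s\le t}\Delta_s^{3/4}|G(s,X_s)|,\qquad K=\sup_{t<T}K_t .
\]
Note that $U_0$ is deterministic and that each $K_t$ is finite by continuity. With $b=4C_FT^{1/4}$ we have
\begin{equation}
\label{eq:linear}
|\log\Psi_t|\le C_F\int_0^t|G(s,X_s)|\,\df s\le C_FK_t\int_0^T\Delta_s^{-3/4}\,\df s=bK_t .
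\end{equation}

\begin{lemma}
\label{lem:key}
Under Assumptions \ref{ass:basic} and \ref{ass:cov} there is a constant $C$, independent of $x_0$ and $y$, such that
\[
\Ecrc[e^{pK}]\le2\exp\bigl(pC(1+U_0)+\tfrac12p^2C^2\bigr)\qquad\text{for all }p>0.
\]
\end{lemma}

\begin{proof}
Let $N_t=g(0,x_0)\Psi_t/g(t,X_t)$. By \eqref{eq:measures}, $\Ecrc[\one_BN_t]=\Pb(B)$ whenever $B\in\calF_s$ and $s\le t<T$. Hence $N$ is a positive continuous $\Pcrc$-martingale with $N_0=1$. By the maximal inequality of Ville and Doob \cite[Theorem II.1.7]{RY}, such a martingale ever exceeds a level $r>0$ with probability at most $1/r$. So $\xi=\sup_{t<T}\log N_t\ge0$ satisfies $\Pcrc(\xi>a)\le e^{-a}$, and therefore
\begin{equation}
\label{eq:xi}
\Ecrc[e^{\xi/2}]\le2 .
\end{equation}

Inserting \eqref{eq:g} into the definition of $N_t$ and taking logarithms gives
\begin{equation}
\label{eq:identity}
U_t^2=U_0^2+\log\frac{\det R_T}{\det R_{\Delta_t}}+2\log N_t-2\log\Psi_t .
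\end{equation}
By Assumption \ref{ass:cov}, $\det R_{\Delta_t}^{-1}\le(\bar c/\Delta_t)^k$. Together with \eqref{eq:linear}, this yields
\begin{equation}
\label{eq:quadratic}
U_t^2\le U_0^2+k\log\frac{\bar c\,\|R_T\|}{\Delta_t}+2\xi+2bK_t .
\end{equation}
By \eqref{eq:G} and Assumption \ref{ass:cov}, $\Delta_t|G(t,X_t)|^2\le\ell^2\bar c\,U_t^2$. Since $\Delta_t^{1/2}\log(1/\Delta_t)$ is bounded, multiplying \eqref{eq:quadratic} by $\Delta_t^{1/2}$ shows that
\[
\Delta_t^{3/2}|G(t,X_t)|^2\le C_1(1+U_0^2+\xi+K_t),\qquad t<T,
\]
for a constant $C_1$ independent of $x_0$ and $y$. The right-hand side is nondecreasing in $t$, so it also bounds $K_t^2$. As $K_t$ is finite and $C_1K_t\le\frac12K_t^2+\frac12C_1^2$, we get $K_t^2\le2C_1(1+U_0^2+\xi)+C_1^2$ for all $t<T$. Thus
\[
K\le C(1+U_0+\sqrt\xi)
\]
for a constant $C$ depending only on $C_1$. The claim follows from $pC\sqrt\xi\le\frac12p^2C^2+\frac12\xi$ and \eqref{eq:xi}.
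\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Both $\xi$ and $K$ are finite $\Pcrc$-almost surely, so \eqref{eq:quadratic} gives $U_t^2\le k\log(1/\Delta_t)+O(1)$ along almost every path. It remains to note that $|y-L_{\Delta_t}X_t|^2\le\ell^2\|Q\|\Delta_tU_t^2$ by \eqref{eq:Rupper}.
\end{proof}

\section{Proof of Theorem \ref{thm:ac}}
\label{sec:proof_ac}

\begin{proof}
By Lemma \ref{lem:key}, $K<\infty$ almost surely under $\Pcrc$. Hence, by \eqref{eq:linear}, the integral defining $\Psi_T$ converges absolutely, $\Psi_t\to\Psi_T$, and
\begin{equation}
\label{eq:majorant}
e^{-bK}\le\Psi_t\le e^{bK},\qquad t\le T.
\end{equation}
Let $B\in\calF_s$ with $s<T$. For $s\le t<T$, the definitions \eqref{eq:measures} give
\[
\Pstr(B)=\frac{g(0,x_0)}{h(0,x_0)}\,\Ecrc\Bigl[\one_B\,\frac{h(t,X_t)}{g(t,X_t)}\,\Psi_t\Bigr].
\]
By Assumption \ref{ass:ratio}, the integrand tends to $\one_B\Psi_T$ as $t\uparrow T$. As soon as $\lambda_2(\Delta_t)\le2$ it is bounded by $2e^{bK}$, which is integrable by Lemma \ref{lem:key}. Dominated convergence gives $\Pstr(B)=\Ecrc[\one_B\Phi_T]$. The sets $B$ form an algebra generating $\calF_T$, so \eqref{eq:RN} holds. Finally, \eqref{eq:majorant} and Lemma \ref{lem:key} show that $\Phi_T$ is positive, so that the measures are equivalent, and that all its real powers are integrable.
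\end{proof}

\section{Proof of Theorem \ref{thm:ext}}
\label{sec:proof_ext}

We construct $h$ as a limit of expectations of $g(t,X_t)$. This approximation is familiar from \cite{DH,Marchand} and from bridge formulas for heat kernels, see \cite{Thompson}. Lemma \ref{lem:key} makes it converge uniformly.

\begin{proof}
The assertions on $\Psi_T$ in Section \ref{sec:proof_ac}, including \eqref{eq:majorant} and the moment bounds, did not use Assumption \ref{ass:ratio}. Integrating over $[t,T)$ as in \eqref{eq:linear} gives $|\log\Psi_T-\log\Psi_t|\le(\Delta_t/T)^{1/4}\,bK$. With \eqref{eq:majorant} and $bK\le e^{bK}$, it follows that $|\Psi_T-\Psi_t|\le(\Delta_t/T)^{1/4}e^{2bK}$. Since $g(0,x_0)\lesssim e^{-U_0^2/2}$, Lemma \ref{lem:key} yields
\begin{equation}
\label{eq:uniform}
g(0,x_0)\,\Ecrc|\Psi_T-\Psi_t|\lesssim\Delta_t^{1/4}\exp\bigl(2bCU_0-\tfrac12U_0^2\bigr)\lesssim\Delta_t^{1/4},
\end{equation}
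uniformly in $x_0$ and $y$.

Write $X^{s,x}$ for the solution started from $x$ at time $s$, and set
\[
q_t(s,x,y)=\E\bigl[\rho_Z(t,X_t^{s,x};T,y)\bigr],\qquad s\le t<T.
\]
This is continuous in $(x,y)$, because $\rho_Z(t,\cdot\,;T,\cdot)$ is bounded and continuous. By \eqref{eq:measures}, $q_t(0,x_0,y)=g(0,x_0)\Ecrc[\Psi_t]$. By \eqref{eq:uniform}, this converges as $t\uparrow T$, uniformly in $(x_0,y)$, to $g(0,x_0)\Ecrc[\Psi_T]>0$. The equation started at time $s$ satisfies the same assumptions, with horizon $T-s$. Hence, for each $s<T$, the functions $q_t(s,\cdot,\cdot)$ converge uniformly to a positive continuous function $q(s,\cdot,\cdot)$.

Let $\varphi$ be continuous with compact support in $\R^k$, and let $\eta$ be a standard normal vector independent of $X^{s,x}$. Then
\[
\int\varphi(y)\,q(s,x,y)\,\df y
=\lim_{t\uparrow T}\E\bigl[\varphi(L_{\Delta_t}X_t^{s,x}+R_{\Delta_t}^{1/2}\eta)\bigr]
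=\E\bigl[\varphi(LX_T^{s,x})\bigr],
\]
by path continuity and \eqref{eq:Rupper}. So $\rho_X(s,x;T,y):=q(s,x,y)$ is the required density.

Now fix $y$ and $B\in\calF_s$. Using in turn the uniform convergence, the Markov property, and \eqref{eq:measures} with \eqref{eq:uniform}, we find
\[
\E[\one_Bh(s,X_s)]=\lim_{t\uparrow T}\E[\one_Bq_t(s,X_s,y)]=\lim_{t\uparrow T}\E[\one_Bg(t,X_t)]=g(0,x_0)\,\Ecrc[\one_B\Psi_T].
\]
After division by $h(0,x_0)$, this says that $\Phi_T\,\df\Pcrc$ is a probability measure with the restrictions prescribed for $\Pstr$ in \eqref{eq:measures}. Thus $\Pstr$ exists and \eqref{eq:RN} holds.
\end{proof}

\section{Discussion}

Under Assumptions \ref{ass:basic} and \ref{ass:cov}, the guided process is a valid proposal for the bridge at every observed value, and its importance weights have finite variance.

\paragraph{Unbounded nonlinearities and full observations}
Boundedness of $F$ enters through \eqref{eq:linear}, and finiteness of $k$ through the determinant in \eqref{eq:identity}. Our results therefore do not cover the Allen--Cahn example of \cite{PMV} or the observation of a full infinite-dimensional state.

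\paragraph{Multiplicative noise}
If the noise depends on the state, the log-weight also contains terms that are quadratic in the guiding term, and \eqref{eq:linear} is lost. Moments of all orders should not be expected in that setting, since the weights of standard proposals can then have infinite variance \cite[Propositions 5.3 and 5.6]{RA}.

\appendix

\section{Existence of the guided process}
\label{app}

The statement of Theorem \ref{thm:ac} presupposes the measure $\Pcrc$, which is obtained in \cite{PMVa,PMV} from a general theory of exponential changes of measure. Here is a direct construction.

\begin{proposition}
Let Assumptions \ref{ass:basic} and \ref{ass:cov} hold. The mild solution of \eqref{eq:guided} started at $x_0$ extends continuously to $[0,T]$. Its law $\Pcrc$ on $C([0,T];H)$ satisfies the second formula in \eqref{eq:measures}, with $\Pb$ the law of the solution of \eqref{eq:spde}.
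\end{proposition}

\begin{proof}
By \eqref{eq:mild} and the semigroup property,
\[
V_t:=L_{\Delta_t}X_t=L_Tx_0+\int_0^tL_{\Delta_s}F(s,X_s)\,\df s+\int_0^tL_{\Delta_s}Q^{1/2}\,\df W_s
\]
is an It\^o process in $\R^k$. We have $g(t,X_t)=\gamma(t,V_t)$, where $\gamma(t,v)$ is the density at $y$ of the normal law with mean $v$ and covariance $R_{\Delta_t}$. The derivative of $t\mapsto R_{\Delta_t}$ is $-L_{\Delta_t}QL_{\Delta_t}^*$, which is continuous because $(S_t^*)$ is strongly continuous. Hence
\[
\partial_t\gamma+\tfrac12\tr\bigl[L_{\Delta_t}QL_{\Delta_t}^*\Df_v^2\gamma\bigr]=0 .
\]
By It\^o's formula in $\R^k$, the process $E_t=g(t,X_t)/(g(0,x_0)\Psi_t)$ therefore satisfies
\[
\df E_t=E_t\,\langle Q^{1/2}G(t,X_t),\df W_t\rangle,\qquad E_0=1 .
\]

Fix $\tau<T$. For $t\le\tau$, the function $g$ is bounded and $|\log\Psi_t|$ is at most a constant times $1+\sup_{s\le T}|V_s|$. This supremum has all exponential moments by Doob's inequality, since $V$ is a bounded process plus a continuous Gaussian martingale. Thus $\sup_{t\le\tau}E_t$ is integrable, and $E$ is a martingale on $[0,\tau]$. By Girsanov's theorem \cite[Chapter 10]{DZ}, the process $W_t-\int_0^tQ^{1/2}G(s,X_s)\,\df s$ is a cylindrical Wiener process on $[0,\tau]$ under $E_\tau\,\df\Pb$. Under this measure $X$ is a mild solution of \eqref{eq:guided} on $[0,\tau]$.

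The map $F+QG$ is Lipschitz and of linear growth in $x$, uniformly on each $[0,\tau]$. So Picard iteration gives a unique solution of
\begin{equation}
\label{eq:guidedmild}
X_t^\circ=Z_t+\int_0^tS_{t-s}\,(F+QG)(s,X_s^\circ)\,\df s,\qquad t<T,
\end{equation}
as a measurable function of the path of $Z$. In particular, \eqref{eq:guided} has uniqueness in law. By the previous paragraph, the law of $X^\circ$ on $C([0,T);H)$ satisfies the second formula in \eqref{eq:measures}.

The proof of Lemma \ref{lem:key} involves only times $t<T$, so it applies on this space. It gives $\int_0^T|G(s,X_s^\circ)|\,\df s<\infty$ almost surely. By \eqref{eq:mild}, $Z$ is continuous on $[0,T]$ because $X$ is. Hence the right-hand side of \eqref{eq:guidedmild} is continuous on $[0,T]$, which provides the extension.
\end{proof}

\end{document}
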